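# Smooth Periodic Feedback Stabilization of Nilpotent and Mechanical Systems with Drift under Sussmann's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two classes of control-affine systems with drift are shown to be stabilizable by static time-periodic feedback which is infinitely differentiable in the state, even at the equilibrium. The drift may be unstable and the linearization uncontrollable.

The first class consists of systems on $\mathbb R^n$ whose vector fields are complete and generate a nilpotent Lie algebra of full rank. Under Sussmann's bracket condition at the origin, stabilization is global, with any period and arbitrarily small amplitude. Under the Hermes condition the feedback is $C^\infty$ jointly in time and state. For homogeneous systems of this class, a global periodic stabilizer which is smooth in the state exists if and only if every state can be steered arbitrarily close to the origin.

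The second class consists of underactuated mechanical systems, without potential or dissipative forces, which satisfy Sussmann's condition with smooth coefficients along the rest states near the target. These are locally stabilized by periodic feedback which is polynomial in the state, with no assumption of nilpotency.

*Keywords:* Systems with drift; Smooth time-varying feedback; Nilpotent Lie algebras; Feedforward systems; Underactuated mechanical systems.

## 1. Introduction

This paper concerns the regularity of stabilizing feedback for systems of the form

$$\Sigma:\qquad \dot x=f_0(x)+\sum_{i=1}^m f_i(x)u_i, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, the vector fields are smooth ($C^\infty$), and $f_0(0)=0$. Many controllable systems of this form violate Brockett's condition [3] and have no continuous time-invariant stabilizer. When $f_0=0$, time dependence removes the difficulty completely. Coron [6] proved that the rank condition alone then yields a smooth, time-periodic, globally stabilizing feedback.

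With drift, the general existence theorems give much less regularity. Asymptotic controllability yields discontinuous feedback [5]. Coron [8] obtained local stabilizers in dimension $n\ge4$ from a continuous form of small-time controllability, which follows from Sussmann's condition [21], but these are only required to be continuous. Some restriction is unavoidable, since even a planar system with a solvable Lie algebra can satisfy Sussmann's condition and have no $C^1$ periodic stabilizer (Remark 2).

Smooth stabilizers are known under additional structure. Designs of Jurdjevic–Quinn type [7] need a function which does not increase along the drift. Forwarding [13, 22] rests on a stabilizable linearization or on conditions of Jurdjevic–Quinn type. Smooth periodic laws have also been found for particular models, notably the spacecraft with two torques [15]. The more general constructions of [4, 23] sample the state, involve brackets of low order, and are not Lipschitz at the target.

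The starting point here is the work of Michalska and Torres-Torriti [14] on systems with a nilpotent Lie algebra. They compute a sampled control in logarithmic coordinates, prove stability under the assumed bound $\|u\|\le C|x|$, and name smooth time-varying feedback and non-nilpotent systems as further goals. Their bound, combined with the decrease they require of the Lyapunov function, forces the linearization to be controllable (Remark 3). The case of an uncontrollable linearization thus needs a different mechanism.

The following results are proved.

- A complete nilpotent system of full rank which satisfies Sussmann's condition is globally stabilized by a static periodic feedback which is $C^\infty$ in the state. The period is arbitrary, and $|u|\le\mu\min\{1,|x|\}$ for any prescribed $\mu>0$. Under the Hermes condition the feedback is jointly $C^\infty$, which gives a counterpart of the theorem of [6] for nilpotent systems with drift (Theorem 7).
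- For such nilpotent systems the bracket condition can be replaced by local null controllability with small smooth controls from a fixed finite-dimensional space. For homogeneous ones, approximate null controllability is necessary and sufficient (Theorem 7).
- Every mechanical system without potential or dissipative forces which satisfies Sussmann's condition along its rest states, in the sense of H3 below, is locally stabilized by a periodic feedback which is polynomial in the state. The number of inputs and the order of the brackets are unrestricted (Theorem 8).

Both constructions apply to the true state the control which would steer a much smaller, fictitious state to rest. Several tools come from earlier work. The symmetrization of controls is Sussmann's [21]. The use of time reversal and the conversion of open-loop families into feedback follow Coron [6, 8]. The successive saturation of coordinates is in the spirit of Teel [22].

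## 2. Problem Definition and Assumptions

**Problem Definition.** *Find a feedback $u=k(t,x)$, periodic in $t$, smooth in $x$, and with $k(t,0)=0$, which makes the origin of $\Sigma$ uniformly asymptotically stable.*

The Euclidean and supremum norms are written $|\cdot|$ and $\|\cdot\|$. The flow of $\Sigma$ over $[0,t]$ under a control $u$ is $\varphi^u_t$. The space $\mathcal D_T$ consists of the smooth controls with compact support in $(0,T)$, extended by zero. A map $k(t,x)$ is of class $C^{r,\infty}$ if $\partial_t^i\partial_x^\beta k$ exists and is continuous for all $i\le r$ and all multi-indices $\beta$.

Each result will state which of the following hypotheses it uses.

**H1 (nilpotency).** The fields $f_0,\dots,f_m$ are complete and generate a nilpotent Lie algebra $L$, whose values span $\mathbb R^n$ at every point.

**H2 (cascade form).** The state splits into blocks $x=(x_1,\dots,x_l)$ with

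$$\dot x_j=A_jx_j+g_j(x_{<j},u),\qquad A_j+A_j^{\mathsf T}\le0,$$

where $x_{<j}=(x_1,\dots,x_{j-1})$ and the matrices $A_j$ are constant.

Let $b$ be an iterated bracket of indeterminates $X_0,\dots,X_m$ which contains $X_i$ exactly $\delta_i$ times. The corresponding bracket of the $f_i$ is denoted $f_b$, and this notation is extended linearly. For $\theta\in[0,1]$ put $|b|_\theta=\theta\delta_0+\delta_1+\dots+\delta_m$. The bracket $b$ is *bad* if $\delta_0$ is odd and $\delta_1,\dots,\delta_m$ are even. The sum of its images under all permutations of $X_1,\dots,X_m$ is denoted $\hat b$.

Let $e(q)$, for $q$ near $0\in\mathbb R^p$, be a smooth family of zeros of $f_0$ with $e(0)=0$.

**H3 (condition $S(\theta)$ along $e$).** The vectors $f_b(0)$ span $\mathbb R^n$, and for every bad $b$ there is a finite sum with smooth coefficients such that, for $q$ near $0$,

$$f_{\hat b}(e(q))=\sum_{|c|_\theta<|b|_\theta}a_{bc}(q)f_c(e(q)). \tag{2}$$

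Unless a family is specified, $e$ is the single point $0$. Then H3 is Sussmann's sufficient condition for small-time local controllability [21], and $S(0)$ is the Hermes condition.

If $\theta>0$, then $S(\theta)$ implies $S(\theta')$ for all $\theta'<\theta$ close to $\theta$. To see this, fix brackets $c_1,\dots,c_n$ which give a basis at $0$. For $\theta'\in[\theta/2,\theta]$ they compensate every $b$ with $|b|_\theta>2\max_i|c_i|_\theta$. The remaining brackets impose finitely many strict inequalities.

## 3. Basic Facts and Preliminary Results

Logarithmic coordinates, when adapted to the isotropy group, put a nilpotent system in cascade form. Normal forms of this kind are classical; see [10].

**Proposition 1.** *Under H1 there is a diffeomorphism of $\mathbb R^n$, fixing $0$, after which H2 holds with scalar blocks, $A_j=0$, and polynomial $g_j$.*

*Proof.* By Palais' theorem [18], $L$ integrates to an action of a simply connected nilpotent Lie group $G$. All orbits are open, so the action is transitive. The isotropy group $K$ of $0$ is connected because $G/K\cong\mathbb R^n$ is simply connected.

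There is a chain of connected subgroups $G=G_0\supset G_1\supset\dots\supset G_n=K$, each normal and of codimension one in its predecessor. Choose $\xi_j$ in the Lie algebra of $G_{j-1}$ but not in that of $G_j$. Then

$$x\mapsto\exp(x_1\xi_1)\cdots\exp(x_n\xi_n)K$$

is a global chart of $G/K$ in which the action is polynomial [9, §§1.1–1.2]. Its first $j$ coordinates form a chart of $G/G_j$. Right multiplication by $\exp(s\xi_j)$ is well defined on $G/G_j$, translates $x_j$ by $s$, and commutes with the action. Hence the $j$th component of every field in $L$ depends only on $x_{<j}$. ∎

Fix $d\ge1$, and work in the free associative algebra on $X_0,\dots,X_m$ with words longer than $d$ set to zero. Let $\mathcal I$ be the Lie ideal generated by $X_1,\dots,X_m$, that is, the span of all brackets other than $X_0$. For a control $w$ on $[0,T]$ define

$$\dot S_w=S_w\Big(X_0+\sum_i w_iX_i\Big),\quad S_w(0)=1,\qquad \Lambda(w)=\log S_w(T)\in TX_0+\mathcal I .$$

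If H1 holds and $L$ has step at most $d$, then

$$\varphi^w_T=\exp f_{\Lambda(w)}. \tag{3}$$

For arbitrary smooth fields, each multiplied by a factor $O(\varepsilon)$, identity (3) holds locally up to $O(\varepsilon^{d+1})$, since both sides have the same Chen–Fliess expansion through order $d$.

The next lemma is the symmetrization argument of [21], proved here for smooth controls.

**Lemma 2.** *For every $d$ and $T>0$ there are a finite-dimensional space $W\subset\mathcal D_T$ and $\bar w\in W$ such that $\Lambda:W\to TX_0+\mathcal I$ is a submersion at $\bar w$, and $\Lambda(\bar w)$ is a linear combination of elements $\hat b$ with $b$ bad.*

*Proof.* Durations are left free until the last step. The first variation is

$$\delta S_w(T)\,S_w(T)^{-1}=\int_0^T\sum_i\delta w_i(t)\operatorname{Ad}_{S_w(t)}X_i\,dt .$$

Its range over $\delta w\in\mathcal D_T$ is $\mathcal R(w)=\operatorname{span}\{\operatorname{Ad}_{S_w(t)}X_i: 0\le t\le T,\ i\ge1\}\subset\mathcal I$.

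Choose a piecewise constant $w$ which maximizes $\dim\mathcal R(w)$. Appending constant pieces does not enlarge this space. Hence $\operatorname{Ad}_{S_w(T)}^{-1}\mathcal R(w)$ contains every element

$$e^{t_1\operatorname{ad}Y_1}\cdots e^{t_s\operatorname{ad}Y_s}X_i,\qquad t_j\ge0,\quad Y_j\in X_0+\operatorname{span}\{X_1,\dots,X_m\},\quad i\ge1.$$

Differentiation in the $t_j$ shows that it contains $\mathcal I$, so $\mathcal R(w)=\mathcal I$. This equality survives small $L^1$ perturbations, so $w$ can be taken smooth with compact support. It also survives when any control is appended to $w$.

Let $\Gamma$ be the finite group generated by permutations of the inputs, changes of their signs, and time reversal. It acts linearly on Lie elements so that $\Lambda(\gamma w)=\gamma\Lambda(w)$. Time reversal multiplies a bracket of length $s$ by $(-1)^{s-1}$. Averaging over $\Gamma$ shows that the fixed elements are combinations of the $\hat b$ with $b$ bad.

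Suppose $\Lambda(w)=Z+Y$, where $Z$ is fixed and $Y$ contains only brackets of length at least $s$. Concatenate all the controls $\gamma w$, beginning with $w$. By the Campbell–Hausdorff formula the new logarithm is $|\Gamma|Z+\sum_\gamma\gamma Y$ modulo brackets of length at least $s+1$, and this element is fixed. Starting from $Z=0$ and $s=1$, a fixed logarithm is reached in $d$ steps.

Finally, replacing $w(t)$ by $c^{-1}w(t/c)$ multiplies the duration by $c$ and applies the automorphism $X_0\mapsto cX_0$ to the logarithm. This gives $\bar w$ of duration $T$. Take for $W$ the span of $\bar w$ and finitely many variations. ∎

Under H1, with $d$ at least the step of $L$, the map $u\mapsto\varphi_T^u(0)$ is also a submersion on $W$ at $\bar w$. Indeed, a local right inverse of $\Lambda$ realizes smoothly all flows $\varphi^{\bar w}_T\circ\exp f_Y$ with small $Y\in\mathcal I$, and the vectors $f_Y(0)$ fill $\mathbb R^n$ because $f_0(0)=0$.

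## 4. Stabilizing Feedback Control Design

Controllability enters the design only through the following object.

**Definition.** Let $\alpha\ge1$ and $\tau\ge0$ be integers. A *steering family along $e$, of type $(\alpha,\tau)$ and duration $T$*, consists of an integer $N\ge1$ and a smooth map $w(\varepsilon,q,z)$, from a neighbourhood of $0\in\mathbb R\times\mathbb R^p\times\mathbb R^n$ into a finite-dimensional subspace of $\mathcal D_T$, such that for $\varepsilon>0$ the control

$$t\mapsto\varepsilon^\alpha\,w(\varepsilon,q,z)(t/\varepsilon^\tau)$$

steers $e(q)+\varepsilon^Nz$ to $e(q)$ in time $\varepsilon^\tau T$.

When $e$ is the origin, $q$ is omitted. The existence of such a family is then independent of coordinates, since a diffeomorphism fixing $0$ sends $\varepsilon^Nz$ to $\varepsilon^N\tilde z(\varepsilon,z)$ with $\tilde z$ smooth and $\tilde z(0,0)=0$.

**Proposition 3.** *Let $S(\theta)$ hold along $e$ with $\theta=\tau/(\alpha+\tau)$. If $\tau=0$, assume also H1. Then steering families of type $(\alpha,\tau)$ exist along $e$ for every duration.*

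*Proof.* See Appendix A.

Call $\Sigma$ *homogeneous of type $(\alpha,\tau)$* if there is a dilation $\Delta_\varepsilon=\operatorname{diag}(\varepsilon^{\nu_1},\dots,\varepsilon^{\nu_n})$, with positive integers $\nu_i$, such that for each $\varepsilon>0$ the map

$$(x(t),u(t))\mapsto\big(\Delta_\varepsilon x(t/\varepsilon^\tau),\ \varepsilon^\alpha u(t/\varepsilon^\tau)\big)$$

sends trajectories to trajectories. Call $\Sigma$ *approximately null controllable* if every state can be steered into every neighbourhood of $0$.

**Proposition 4.** *Assume H1.*

*(a) Let $W_0\subset\mathcal D_T$ be finite-dimensional. Suppose that, for every $\mu>0$, the states steered to $0$ by controls $u\in W_0$ with $\|u\|<\mu$ form a neighbourhood of $0$. Then there is a steering family of type $(1,0)$ and duration $2T$.*

*(b) If $\Sigma$ is homogeneous of type $(\alpha,\tau)$ and approximately null controllable, there is a steering family of type $(\alpha,\tau)$ and some duration.*

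*Proof.* See Appendix B.

For the rest of this section assume H2, and fix a steering family at the origin. Solutions with bounded controls exist for all time, forward and backward, and

$$\varphi_t^u(x)_j=e^{tA_j}x_j+h_j(t,x_{<j},u). \tag{4}$$

By Gronwall's inequality, the derivatives of $h_j$ in $x_{<j}$ and in $u\in L^\infty$ are bounded on the set $0\le t\le T$, $|x_{<j}|\le1$, $\|u\|\le1$.

Choose a smooth nondecreasing $\gamma:[0,\infty)\to[0,1]$ with $\gamma(s)=e^{-1/s^2}$ for small $s>0$ and $\gamma(s)=1$ for $s\ge1$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Put

$$\varepsilon(x)=\lambda\gamma(|x|),\qquad \sigma_j(x)=\kappa\,\chi(|x_{<j}|^2)\frac{x_j}{\sqrt{1+|x_j|^2}}.$$

The constant $\kappa\in(0,1]$ is fixed so small that, for all small $\lambda\in(0,1]$, the pair $(\varepsilon(x),\sigma(x))$ stays in one compact subset of the domain of $w$. Constants denoted $C$ will not depend on $\lambda$. Define

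$$U(t,x)=\varepsilon(x)^\alpha\,w\big(\varepsilon(x),\sigma(x)\big)\big(t/\varepsilon(x)^\tau\big),\qquad U(t,0)=0. \tag{5}$$

The control $U(\cdot,x)$ steers the fictitious state $\varepsilon(x)^N\sigma(x)$ to $0$ and leaves it there until time $T$. Applied to the true state, it gives

$$\Phi_t(x)=\varphi_t^{U(\cdot,x)}(x),\qquad 0\le t\le T.$$

**Proposition 5.** *Let $r\ge0$ be an integer with $r\tau<\alpha$. The map $U$ is of class $C^{r,\infty}$ on $\mathbb R\times\mathbb R^n$. If $\lambda$ is small enough, every $\Phi_t$ is a diffeomorphism of $\mathbb R^n$, and*

$$|U(t,\Phi_t^{-1}(y))|\le C\lambda^\alpha\min\{1,|y|\}. \tag{6}$$

*Proof.* For $x\ne0$,

$$\partial_t^iU=\varepsilon^{a}H(\varepsilon,\sigma,t\varepsilon^{-\tau}),\qquad a=\alpha-i\tau,$$

where $H(\varepsilon,z,s)$ is smooth and has compact support in $s$. A derivative of such an expression in $x$ equals

$$\varepsilon^a\big[(aH+\varepsilon H_\varepsilon-\tau sH_s)\,\partial\log\varepsilon+H_z\,\partial\sigma\big].$$

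The derivatives of $\sigma$ are bounded. Those of $\log\varepsilon$ of order $j\ge1$ do not depend on $\lambda$, vanish for $|x|\ge1$, and are $O(|x|^{-2-j})$ near $0$. By induction,

$$|\partial_t^i\partial_x^\beta U|\le C_{i\beta}\,\varepsilon(x)^{\alpha-i\tau}\min\{1,|x|\}^{-3|\beta|}.$$

For $i\tau<\alpha$ the right-hand side tends to zero faster than any power of $|x|$. This proves the regularity of $U$. It also gives

$$|U|\le C\lambda^\alpha\min\{1,|x|\},\qquad|\partial_xU|\le C\lambda^\alpha. \tag{7}$$

Moreover,

$$\partial U/\partial x_j=0\quad\text{wherever } |x_{<j}|>1. \tag{8}$$

Indeed, in that region $\varepsilon$ is constant and $\sigma_i=0$ for $i\ge j$, while the $\sigma_i$ with $i<j$ do not involve $x_j$.

Fix $(t,y)$. On the closed unit ball of $L^\infty([0,T],\mathbb R^m)$ define

$$x(u)=(\varphi_t^u)^{-1}(y),\qquad \mathcal T(u)=U(\cdot,x(u)).$$

For small $\lambda$, $\mathcal T$ maps the ball into itself, and $u\mapsto x(u)$ is a bijection from its fixed points to the solutions of $\Phi_t(x)=y$. By (4),

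$$D_ux_j=-e^{-tA_j}\big(D_uh_j+D_{x_{<j}}h_j\,D_ux_{<j}\big).$$

Induction on $j$ shows that $\|D_ux_j\|\le C$ whenever $|x_{<j}(u)|\le1$, uniformly in $t$ and $y$. By (8), only these indices contribute to $D\mathcal T=\sum_j\partial_{x_j}U\,D_ux_j$. Hence $\|D\mathcal T\|\le C\lambda^\alpha\le1/2$ for small $\lambda$. There is exactly one fixed point $u^*$, so $\Phi_t$ is bijective.

Suppose $D\Phi_t(x)\xi=0$ at $x=x(u^*)$, and put $v=\partial_xU(\cdot,x)\xi$. Then $\xi=D_ux(u^*)v$, so $v=D\mathcal T(u^*)v$. It follows that $v=0$ and $\xi=0$. Thus $\Phi_t$ is a diffeomorphism.

Finally, $\|u^*\|\le2\|\mathcal T(0)\|$, and $|(\varphi_t^0)^{-1}(y)|\le C|y|$ for $|y|\le1$. Together with (7), this gives (6). ∎

## 5. The Stabilizing Feedback and its Analysis

The feedback is the $T$-periodic extension of

$$k(t,y)=U\big(t,\Phi_t^{-1}(y)\big),\qquad0\le t\le T. \tag{9}$$

It depends only on time and on the current state.

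**Theorem 6.** *Assume H2, and let a steering family of type $(\alpha,\tau)$ and duration $T$ exist at the origin. Given $\mu>0$, for all sufficiently small $\lambda$ the feedback (9) makes the origin globally uniformly asymptotically stable and satisfies*

$$|k(t,x)|\le\mu\min\{1,|x|\}. \tag{10}$$

*It is of class $C^{r,\infty}$ whenever $r\tau<\alpha$. In particular it is $C^\infty$ if $\tau=0$.*

*Proof.* Bound (10) follows from (6). By smooth dependence on parameters and the inverse function theorem, $\Phi_t(x)$ and $\Phi_t^{-1}(y)$ are of class $C^{r,\infty}$, and so is (9). Since $U$ is of this class on $\mathbb R\times\mathbb R^n$ and vanishes for $t\notin(0,T)$, the periodic extension keeps this regularity.

Closed-loop solutions are unique, and on $[0,T]$ they are the curves $\Phi_t(x)$. The maps $\Phi_t$ are diffeomorphisms fixing $0$. It therefore suffices to show that $0$ is a globally asymptotically stable fixed point of $F=\Phi_T$; uniformity follows from periodicity.

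Fix $x$, and let $u=U(\cdot,x)$ and $y=\varepsilon(x)^N\sigma(x)$. Then $y_j=\rho_jx_j$ with scalars $\rho_j\in[0,1]$, and $\varphi_T^u(y)=0$. Subtracting (4) at $y$ from (4) at $x$ gives

$$F(x)_j=(1-\rho_j)e^{TA_j}x_j+h_j(T,x_{<j},u)-h_j(T,y_{<j},u).$$

The function

$$\psi(s)=\kappa\,(\lambda\gamma(s))^N\frac{s}{\sqrt{1+s^2}}$$

is increasing, and $0<\psi(s)\le s$ for $s>0$. If $|x_{<j}|\le1/2$, then $\rho_j|x_j|\ge\psi(|x_j|)$, because $\gamma(|x|)\ge\gamma(|x_j|)$. Also $e^{TA_j}$ has norm at most one, and $|x_{<j}-y_{<j}|\le|x_{<j}|$. Hence, for some $C\ge1$,

$$|F(x)_j|\le|x_j|-\psi(|x_j|)+C|x_{<j}|\qquad\text{if }|x_{<j}|\le1/2 .$$

For $R>0$ put $\delta(R)=\min\{1/2,\ \psi(R/2)/(2C)\}$. Whenever $|x_{<j}|\le\delta(R)$, the last inequality gives

$$|F(x)_j|\le\begin{cases}|x_j|-\tfrac12\psi(R/2)&\text{if }|x_j|\ge R/2,\\ R&\text{if }|x_j|\le R/2.\end{cases} \tag{11}$$

*(1) Stability.* Given $R_l>0$, choose positive numbers $R_{l-1},\dots,R_1$ successively so that $R_i\le\delta(R_j)/l$ for all $i<j$. By (11), the set $\{x:|x_j|\le R_j\text{ for all }j\}$ is mapped into itself by $F$. Such sets form a basis of neighbourhoods of $0$.

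*(2) Global convergence.* Consider any orbit of $F$, and suppose that $x_{<j}\to0$ along it. This is vacuous for $j=1$. For any $R>0$, (11) applies from some step onward. The block $x_j$ then enters the ball of radius $R$ after finitely many steps and stays there. Thus $x_j\to0$, and induction on $j$ completes the proof. ∎

The main result for nilpotent systems now follows.

**Theorem 7.** *Assume H1 and let $\mu>0$. In each of cases (a)–(c), the origin is made globally uniformly asymptotically stable by a static periodic feedback which satisfies (10).*

*(a) If the Hermes condition $S(0)$ holds, the feedback can be chosen $C^\infty$ on $\mathbb R\times\mathbb R^n$, with any prescribed period.*

*(b) If $S(\theta)$ holds with $0<\theta\le1$, the feedback can be chosen of class $C^{r,\infty}$ with $r=\lfloor1/\theta\rfloor-1$, with any prescribed period. This remains true with H2 in place of H1.*

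*(c) Under the controllability assumption of Proposition 4(a), the feedback can be chosen $C^\infty$, with period $2T$.*

*(d) If $\Sigma$ is homogeneous of type $(\alpha,\tau)$, a globally stabilizing periodic feedback of class $C^{0,\infty}$ exists if and only if $\Sigma$ is approximately null controllable. It can then be chosen to satisfy (10), and to be $C^\infty$ when $\tau=0$.*

*Proof.* Proposition 1 gives H2 in suitable global coordinates. Returning to the original coordinates changes (10) only by a fixed factor, which is absorbed by decreasing $\mu$. It remains to supply the steering family for Theorem 6.

In (a), use Proposition 3 with $(\alpha,\tau)=(1,0)$. In (b), replace $\theta$ by a slightly smaller positive rational number $\tau/(\alpha+\tau)$, as permitted in Section 2. Then $(r+1)\tau<\alpha+\tau$, so $r\tau<\alpha$, and Proposition 3 applies. Part (c) and sufficiency in (d) follow from Proposition 4. Necessity in (d) is immediate. ∎

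**Remark 1.** The threshold $\theta\le1/2$ for differentiability in time cannot be improved. Jakubczyk's system [20]

$$\dot x_1=u,\qquad\dot x_2=x_1,\qquad\dot x_3=x_2^2+x_1^3$$

satisfies H1. Brackets of weight at most $3+\theta$ span $\mathbb R^3$, and the bad brackets which do not vanish at $0$ have weight at least $2+3\theta$. So $S(\theta)$ holds for every $\theta\in(1/2,1]$, and there is a global stabilizer of class $C^{0,\infty}$.

There is no $C^1$ periodic stabilizer. Along a closed-loop solution one would have

$$\frac d{dt}\big(x_3-x_1^2x_2+x_2^2u\big)=x_2^2(1+\dot u).$$

Since $k(t,0)=0$, we would have $|\dot u|<1$ near the origin. A solution from $(0,0,s)$ with $s>0$ which stays near the origin could therefore not converge to it. This is a feedback version of the quadratic obstruction in [1].

**Remark 2.** Nilpotency cannot be weakened to solvability. The system $\dot x_1=u$, $\dot x_2=x_2+x_1^3$ (see [11]) satisfies $S(0)$ and has a finite-dimensional solvable Lie algebra. Every $C^1$ feedback of period $T$ leaves it with the Floquet multiplier $e^T>1$.

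Nor can the local controllability assumptions be replaced by the strong controllability assumed in [14]. The nilpotent system $\dot x_1=u$, $\dot x_2=x_1^2+x_1^3$ can be steered between any two states in arbitrarily short time. Yet $x_2$ cannot decrease while $|x_1|\le1$.

**Remark 3.** Exponential convergence is in general incompatible with (10). Under H1, $\operatorname{ad}f_0$ is nilpotent on $L$, and so the matrix $Df_0(0)$ is nilpotent. If the linearization is uncontrollable, some covector $\ell\ne0$ therefore satisfies $\ell Df_0(0)=0$ and $\ell f_i(0)=0$ for all $i$. Then $\frac d{dt}\ell x=O(|x|^2+|u|^2)$. An estimate $|x(t)|+|u(t)|\le C|x(0)|e^{-ct}$ for all small $x(0)$ would give $|\ell x(0)|=O(|x(0)|^2)$, which is absurd.

The hypotheses of the stabilization theorem of [14] imply such an estimate, since the function $V$ used there has a positive definite Hessian at $0$.

## 6. Stabilization of Underactuated Mechanical Systems

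Consider, near $x=(q,v)=0$, a system

$$\dot q=B(q)v,\qquad\dot v=Q(q)(v,v)+\sum_{i=1}^mY_i(q)u_i, \tag{12}$$

where $Q(q)$ is bilinear, $B(0)$ is injective, and all data are smooth. This form covers mechanical systems whose Lagrangian is the kinetic energy, with or without linear nonholonomic constraints. The drift is unstable, and the Lie algebra is in general infinite-dimensional.

The rest states are $e(q)=(q,0)$. At such states, Sussmann's condition is the basis of the symmetric product test of Lewis and Murray [12]. There are two common cases in which it holds along $e$ in the sense of H3:

- It holds at the origin, and the system is invariant under a Lie group acting transitively on configurations. The coefficients in (2) are then constant.
- It holds at every nearby rest state, and the spans occurring in (2) have constant dimension.

**Theorem 8.** *Let (12) satisfy $S(\theta)$ along the rest states, for some $\theta\in(0,1]$. For every $T>0$ there is a feedback $k(t,x)$, polynomial in $x$ with smooth $T$-periodic coefficients, which makes the origin locally uniformly asymptotically stable. For some $\nu>0$, all solutions starting near the origin satisfy $|x(t)|=O(t^{-1/\nu})$.*

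*Proof.* For every real $c\ne0$, the map

$$(q(t),v(t),u(t))\mapsto\big(q(ct),\ cv(ct),\ c^2u(ct)\big) \tag{13}$$

sends trajectories of (12) to trajectories. Put $h=T/2$, $\mathcal J(q,v)=(q,-v)$, and $A=Df_0(0)$. Then $A(q,v)=(B(0)v,0)$ and $\mathcal JA\mathcal J=-A$.

*(1) Steering in fixed time.* After decreasing $\theta$ slightly, Proposition 3 gives a steering family $w$ along $e$ of duration $h$, with $\tau\ge1$ and exponent $N_0$. For $z=(z_1,z_2)$ put

$$u(\varepsilon,q,z)=\varepsilon^{\alpha+2\tau}w\big(\varepsilon,q,(\varepsilon^\tau z_1,z_2)\big),\qquad N=N_0+\tau .$$

This map is smooth, vanishes for $\varepsilon=0$, and takes values in a finite-dimensional subspace of $\mathcal D_h$. By (13) with $c=\varepsilon^\tau$,

$$\varphi_h^{u(\varepsilon,q,z)}\big((q,0)+\varepsilon^Nz\big)=(q,0),\qquad\varepsilon\ge0. \tag{14}$$

*(2) Two manoeuvres.* Let $\eta=|q|^{2N}$ and $q^+=(1-\eta^2)q$. With a smooth matrix $M(q)$ still to be chosen, define

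$$U_1(q,v)=u\big(|q|^2,\ q^+,\ (\eta q,\ M(q)v)\big),\qquad U_2(q,v)=u(|q|^2,q,0),$$

and $F_i(x)=\varphi_h^{U_i(x)}(x)$. Since $U_i=O(|q|^2)$, we have $DF_i(0)=e^{hA}$, so both maps are local diffeomorphisms.

By (14), the control $U_1(q,v)$ steers the fictitious state $(q,\eta Mv)$ to $(q^+,0)$. In particular $F_1(q,0)=(q^+,0)$. Also $F_2(q,0)=(q,0)$. Thus $DF_1$ and $DF_2$ are block upper triangular at rest states.

Let $J_i(q)$ be the velocity–velocity block of $D\varphi_h^{u}(q,0)$, with the control frozen at $u=U_i(q,0)$. These matrices do not depend on $M$, and $J_i(0)=I$. The lower right block of $DF_2(q,0)$ is $J_2(q)$. To find that of $DF_1(q,0)$, differentiate in $v$, at $v=0$, the identity

$$F_1(q,v)-(q^+,0)=\varphi_h^{U_1(q,v)}(q,v)-\varphi_h^{U_1(q,v)}(q,\eta Mv).$$

The terms containing the derivative of the control cancel. The block is therefore $J_1(q)(I-\eta M(q))$.

Regard $\eta$ for a moment as a variable independent of $q$. At $\eta=0$ one has $q^+=q$ and $U_1(q,0)=U_2(q,0)$, so that $J_1^{-1}J_2(q^+)=I$. Dividing by $\eta$, and then setting $\eta=|q|^{2N}$, gives

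$$J_1(q)^{-1}J_2(q^+)=I+\eta K(q)$$

with $K$ smooth. Choose $M=\eta I-(1-\eta^2)K$. Then

$$J_1(q)(I-\eta M(q))=(1-\eta^2)J_2(q^+). \tag{15}$$

*(3) The period map.* Starting from $x$, apply $U_1(x)$ on $[0,h]$. Put $x'=F_2^{-1}(\mathcal JF_1(x))$, and apply $U_2(x')(T-t)$ for $t\in[h,T]$. By (13) with $c=-1$, this second control steers $F_1(x)=\mathcal JF_2(x')$ to $\mathcal Jx'$. The state at time $T$ is thus $F(x)$, where

$$F=\mathcal J\circ F_2^{-1}\circ\mathcal J\circ F_1 .$$

This map satisfies $F(q,0)=(q^+,0)$ and $DF(0)=e^{TA}$. By (15), the lower right block of $DF(q,0)$ is exactly $(1-\eta^2)I$. With $\nu=4N$, Taylor's formula in $v$ gives

$$F(q,v)=\Big(q-|q|^\nu q+TB(0)v+O(|x||v|),\quad v-|q|^\nu v+O(|v|^2)\Big). \tag{16}$$

Let $U(t,x)$ be the concatenated control and $\Phi_t(x)$ the resulting trajectory. The map $U$ is smooth, is $O(|x|^2)$, and vanishes for $t$ near $0$ and $T$. Since $D\Phi_t(0)=e^{tA}$, formula (9) defines a smooth periodic feedback near $x=0$ whose period map is $F$.

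Let $k$ be the Taylor polynomial in the state of this feedback, of degree $2\nu+1$. By Gronwall's inequality its period map is $\tilde F=F+O(|x|^{2\nu+2})$.

*(4) Stability.* Consider the vector field

$$g(q,v)=\big(TB(0)v-|q|^\nu q,\ -|q|^\nu v\big).$$

Along its solutions $|v|$ does not increase, and $|q|$ decreases whenever $|q|^{\nu+1}>T|B(0)v|$. So the origin is stable and all forward solutions are bounded. By LaSalle's principle, every limit set is an invariant subset of $\{|q||v|=0\}$. It contains no point with $v\ne0$, because $B(0)$ is injective. Hence $v\to0$, and then $q\to0$.

The field $g$ satisfies $g(\Delta_s\xi)=s^\nu\Delta_sg(\xi)$ for the dilation $\Delta_s(q,v)=(sq,s^{\nu+1}v)$. By Rosier's theorem [19], an asymptotically stable homogeneous field has a homogeneous strict Lyapunov function which is smooth off the origin. Taking a root gives a continuous positive definite $V$, smooth off the origin, with $V\circ\Delta_s=sV$ and $\nabla V\cdot g<0$ on the compact set $\{V=1\}$.

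By (16), uniformly for $\xi\in\{V=1\}$,

$$\Delta_s^{-1}\tilde F(\Delta_s\xi)=\xi+s^\nu g(\xi)+O(s^{\nu+1}).$$

Consequently $V(\tilde F(x))\le V(x)\big(1-cV(x)^\nu\big)$ near $0$, for some $c>0$. This proves asymptotic stability. Along a nonzero orbit $V^{-\nu}$ increases by at least $c\nu$ in each period, and $|x|\le CV(x)$ near $0$. The stated rate follows. ∎

**The rigid body.** The example of [14] has the form (12), with $B(0)$ invertible and $\dot v=(u_1,u_2,av_1v_2)$, $a\ne0$. Put $f_3=[f_1,[f_2,f_0]]=a\,\partial/\partial v_3$. The six fields $f_i$ and $[f_0,f_i]$, $i=1,2,3$, are brackets of length at most four and form a basis near $0$. The bad brackets of length three vanish identically, and the others, apart from $X_0$, have length at least five. Hence $S(1)$ holds along the rest states. Theorem 8 applies to the model itself, without nilpotent truncation, and recovers its smooth stabilizability [15].

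**A planar vehicle.** The same count verifies $S(1)$ along the rest states for

$$\ddot\vartheta=u_2,\qquad\ddot y_1=u_1\cos\vartheta,\qquad\ddot y_2=u_1\sin\vartheta .$$

This system violates Brockett's condition and is not nilpotent, but it satisfies H2. Formula (14) at $q=0$ is a steering family with $\tau=0$. Theorem 6 therefore gives a global $C^\infty$ periodic stabilizer of arbitrarily small amplitude.

## 7. Conclusions

For complete nilpotent systems of full rank which satisfy Sussmann's condition, an unstable drift does not prevent global stabilization by small periodic feedback which is smooth in the state. For homogeneous systems of this class, approximate null controllability is the exact criterion. For the mechanical systems (12), time reversibility takes the place of nilpotency and gives local polynomial stabilizers under H3.

Convergence under these feedback laws can be very slow, and Remark 3 shows that an exponential rate is not available in general. A necessary and sufficient condition for nilpotent systems without homogeneity is not obtained here.

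## Appendix A. Proof of Proposition 3

Put $\omega(b)=(\alpha+\tau)|b|_\theta$, which is an integer. Choose brackets $c_1,\dots,c_n$ such that the matrix $P(q)$ with columns $f_{c_i}(e(q))$ is invertible at $q=0$. Choose an integer $N>\max_i\omega(c_i)$. Let $d=N$ if $\tau\ge1$, and let $d$ be the step of $L$ if $\tau=0$.

The bracket $c=X_0$ can be omitted from (2), since $f_0(e(q))=0$. The brackets $c$ in (2) can also be taken of length at most $d$. If $\tau=0$, longer ones vanish. If $\tau\ge1$ and $\omega(b)\ge N$, use the $c_i$. If $\tau\ge1$ and $\omega(b)<N$, the length of $c$ is at most $\omega(c)<N$.

Take $W$ and $\bar w$ from Lemma 2, and write $\Lambda(\bar w)=\sum_b\mu_b\hat b$ with $b$ bad. For $\zeta\in\mathbb R^n$ define

$$\Xi=\sum_b\mu_b\Big(\hat b-\sum_c\varepsilon^{\omega(b)-\omega(c)}a_{bc}(q)\,c\Big)+\sum_{i=1}^n\varepsilon^{N-\omega(c_i)}\zeta_i\,c_i .$$

All exponents are positive integers. So $\Xi\in TX_0+\mathcal I$ is smooth in $(\varepsilon,q,\zeta)$ and equals $\Lambda(\bar w)$ at $\varepsilon=0$. A local right inverse of $\Lambda$ gives a smooth map $\tilde w(\varepsilon,q,\zeta)\in W$ with $\Lambda(\tilde w)=\Xi$.

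Let $\Psi$ be the flow over $[0,T]$ of

$$\dot x=\varepsilon^\tau f_0(x)+\varepsilon^{\alpha+\tau}\sum_i\tilde w_i(t)f_i(x).$$

It is smooth in all variables, including $\varepsilon$ near $0$. For $\varepsilon>0$ it is the flow of $\Sigma$ over $[0,\varepsilon^\tau T]$ under the control $\varepsilon^\alpha\tilde w(t/\varepsilon^\tau)$.

Let $Z$ be the field obtained from $\Xi$ by replacing each bracket $c$ with $\varepsilon^{\omega(c)}f_c$. By (3) and the statement following it, $\Psi=\exp Z+O(\varepsilon^{N+1})$. By (2),

$$Z(e(q))=\varepsilon^NP(q)\zeta .$$

Thus $y(s)=\exp(sZ)(e(q)+\varepsilon^Nz)-e(q)$ satisfies

$$y'=\varepsilon^NP(q)\zeta+DZ(e(q))y+O(|y|^2),\qquad y(0)=\varepsilon^Nz,$$

and so $y=O(\varepsilon^N)$ on $[0,1]$. Consequently

$$E(\varepsilon,q,z,\zeta)=\varepsilon^{-N}\big(\Psi(e(q)+\varepsilon^Nz)-e(q)\big)$$

extends smoothly to $\varepsilon=0$, and

$$E(0,0,z,\zeta)=e^{A}z+\int_0^1e^{sA}\,ds\;P(0)\zeta .$$

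Here $A=0$ if $\tau\ge1$, and $A=T\,Df_0(0)$ if $\tau=0$. In the latter case $A$ is nilpotent, because $[f_0,f](0)=-Df_0(0)f(0)$ and H1 holds. In both cases $\partial_\zeta E(0)$ is invertible.

The implicit function theorem gives a smooth solution $\zeta(\varepsilon,q,z)$ of $E=0$. Then $w(\varepsilon,q,z)=\tilde w(\varepsilon,q,\zeta(\varepsilon,q,z))$ is the required family. ∎

## Appendix B. Proof of Proposition 4

Call a control *regular* if the endpoint map from the origin is a submersion at that control. Section 3 provides a regular control $\bar w$ in a finite-dimensional space $W\subset\mathcal D_T$. Appending any control to $\bar w$ preserves regularity.

**(a)** Use the coordinates of Proposition 1, in which endpoint maps are polynomial on finite-dimensional spaces of controls. Some maximal minor of the derivative of the endpoint map on $W$, evaluated at $s\bar w$, is a nonzero polynomial in $s$. So $s\bar w$ is regular for all small $s>0$. By assumption it can be followed by a control in $W_0$ which returns the state to $0$ and tends to zero with $s$.

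Identify $W\times W_0$, by concatenation, with a subspace of $\mathcal D_{2T}$, and let $\Pi(u)=\varphi_{2T}^u(0)$ on this space. The semialgebraic set $\{\Pi=0,\ \operatorname{rank}D\Pi=n\}$ has $0$ in its closure. By the curve selection lemma [2, Proposition 8.1.13], there is an analytic arc $\ell(\varepsilon)$, with $\ell(0)=0$, which lies in this set for small $\varepsilon>0$.

The pseudo-inverse of $D\Pi(\ell(\varepsilon))$ is meromorphic in $\varepsilon$. Hence $D\Pi(\ell(\varepsilon))R(\varepsilon)=\varepsilon^jI$ for some integer $j\ge0$ and some analytic $R$. Put

$$u(\varepsilon,\zeta)=\ell(\varepsilon)+\varepsilon^{j+1}R(\varepsilon)\zeta,\qquad N=2j+1 .$$

Taylor's formula gives

$$\varphi_{2T}^{u(\varepsilon,\zeta)}(\varepsilon^Nz)=\varepsilon^N\big(\zeta+D\varphi_{2T}^0(0)z+O(\varepsilon)\big).$$

After division by $\varepsilon^N$, the implicit function theorem yields a smooth $\zeta(\varepsilon,z)$ for which this expression vanishes. The resulting control vanishes at $\varepsilon=0$, so it equals $\varepsilon w(\varepsilon,z)$ with $w$ smooth. This is a steering family of type $(1,0)$.

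**(b)** It is first shown that H1 and approximate null controllability allow every state to be steered exactly to $0$. Use the coordinates of Proposition 1 and induction on $n$, the case $n=0$ being trivial.

The subsystem for $x_{<n}$ satisfies both hypotheses, so it is exactly null controllable. It has a regular loop at $0$, namely $\bar w$ followed by a return control. By the implicit function theorem, all its states near $0$ can be steered to $0$ in a fixed time by uniformly bounded controls. Hence there is $C>0$ such that every state of the full system can be steered into $\{0\}\times[-C,C]$.

Let $\mathcal H$ be the set of $s\in\mathbb R$ such that the origin can be steered to $(0,s)$. The system is invariant under translation of $x_n$, so $\mathcal H$ is an additive semigroup. Starting from $(0,\pm2C)$ shows that it contains numbers of both signs. It also contains an open interval, because $\bar w$ followed by a return of $x_{<n}$ to $0$ is regular for the full system. It thus contains arbitrarily long intervals, and translating one of them by multiples of a positive and a negative element gives $\mathcal H=\mathbb R$. This completes the induction.

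The full system now has a regular loop at $0$, of some duration $T'$. The endpoint map is $C^1$ on $L^1$, and $\mathcal D_{T'}$ is dense there. Choose $n$ variations in $\mathcal D_{T'}$ on whose span its derivative at the loop is invertible. Approximating the loop by an element of $\mathcal D_{T'}$, and correcting the endpoint with these variations, gives a regular loop in $\mathcal D_{T'}$.

The implicit function theorem then gives a smooth map $w_0(z)$, with values in a finite-dimensional subspace of $\mathcal D_{T'}$, which steers each $z$ near $0$ to $0$. Return to the coordinates of the dilation, and let $N=\max_i\nu_i$. By homogeneity,

$$w(\varepsilon,z)=w_0\big(\varepsilon^N\Delta_\varepsilon^{-1}z\big)$$

is a steering family of type $(\alpha,\tau)$. Dilations have long been used in a similar way to design non-Lipschitz periodic stabilizers; see [16, 17]. ∎
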